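\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\P{{\mathbf P}}
\def\E{{\mathbf E}}
\def\I{{\mathbf I}}
\def\F{{\mathcal F}}
\def\X{{\mathcal X}}

\begin{document}

\title[Random multiple access with energy harvesting: a short proof]{A short proof of the stability and instability conditions for random multiple access with adaptive energy harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract. } Foss, Kim and Turlikov studied a slotted ALOHA system with i.i.d.\ arrivals of rate $\lambda\in(0,1)$, in which a transmission needs a unit of energy and an empty battery is charged with probability $\min\{c/q,1\}$ when $q$ messages are present. Their theorem says that the system is stable if $\lambda<ce^{-c}$ and unstable if $\lambda>ce^{-c}$. We derive both parts from one elementary lemma on visit frequencies, without test functions or estimates of convergence rates. The instability part needs one exception, which we determine exactly: if the transmission probability is $1$, $c\ge1$ and at most one message arrives per slot, then the system has a closed set of two states. In all other cases with $\lambda>ce^{-c}$, the number of messages tends to infinity almost surely from every initial state.

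\medskip

\noindent{\bf Keywords:} random multiple access; energy harvesting; (in)stability; ALOHA algorithm; occupation measure.
\end{quote}
}

\section{Introduction}

When transmitters live on harvested energy, the energy supply limits the number of attempts to use a shared channel, and so affects the stability region. Jeon and Ephremides \cite{JE} studied this effect for finitely many nodes. Foss, Kim and Turlikov \cite{FKT} considered infinitely many users, whose batteries are charged at rate $c/q$ when $q$ messages are waiting, and found the critical input rate $ce^{-c}$. Rezler and Chebunin extended the model to batteries of unlimited capacity \cite{RC1} and to self-discharge \cite{RC2}.

The proof in \cite{FKT} starts with coupling and moment bounds for an auxiliary Markov chain. They are used to estimate the drift over a state-dependent number of slots, once from above and once from below. The generalised Foster criterion \cite{FK} and the transience theorem of Foss and Denisov \cite{FD} then complete the argument. There are also general results on two-component chains, concerning stability \cite{FST,SK} and local stability \cite{AFSW}. They assume that one component has fixed transition probabilities, either everywhere or once the other component is large enough. In the present model this holds only in the limit.

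In this paper, we replace the drift analysis by one statement about sample paths (Lemma \ref{lem1}): {\it if the number of messages spends a vanishing fraction of time at each level, then the upper limit of the throughput is $ce^{-c}$}. A path that avoids the positive recurrent states satisfies this hypothesis. If $\lambda<ce^{-c}$, the number of messages on such a path would become negative, which proves stability. If $\lambda>ce^{-c}$, we enforce the hypothesis by adding dummy messages that keep the queue at or above $\lfloor\sqrt n\rfloor$. The queue then grows linearly, so only finitely many dummies are ever added, and the original system must be able to escape to infinity without them.

It remains to check that large queues can be reached at all (Lemma \ref{lem2}). This fails in one degenerate case, where the instability assertion of \cite{FKT} is false as stated; see Remark \ref{rem1}. We prove the stability assertion without exceptions, the instability assertion in all other cases, and a corrected assertion in the degenerate case.

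The ideas we combine have a long history. Limits of occupation measures are identified as stationary laws in the Krylov--Bogolyubov argument and in stochastic averaging; see Kurtz \cite{Kur}. Positive recurrence is derived by contradiction from a balance equation in the regenerative method surveyed by Morozov and Delgado \cite{MD}. Dummy messages that, with positive probability, are never used appear in the dominant systems of Rao and Ephremides \cite{RE}. The auxiliary chain and its Poisson stationary law are taken from \cite{FKT}. Our contribution is Lemma \ref{lem1} and its use, with a growing barrier, to obtain both parts of the theorem. Only textbook results are used without proof.

\section{The model}

We recall the model of \cite{FKT}. At time $n$ there are $q_n$ messages, of which $v_n$ have a charged battery. During the next slot, $\xi_n$ messages arrive with empty batteries. The $\xi_n$ are i.i.d., take values in $\Z_+$ and have mean $\lambda\in(0,1)$. Each charged message is transmitted with probability $p\in(0,1]$, and a transmission empties its battery. A message leaves if it is the only one transmitted. Each of the $q_n-v_n+\xi_n$ messages that had no energy is charged with probability $\mu(q_n)$.

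Formally, let $U_{n,i}$ and $\widehat U_{n,i}$ be uniform on $(0,1)$, independent of each other and of the arrivals. Write $\I$ for the indicator function and put
\[
B_n(k,p)=\sum_{i=1}^k\I(U_{n,i}<p),\qquad
\widehat B_n(k,\mu)=\sum_{i=1}^k\I(\widehat U_{n,i}<\mu).
\]
Then $X_n=(q_n,v_n)$ is the Markov chain on $\X=\{(q,v)\in\Z_+^2: v\le q\}$ given by
\begin{align}
q_{n+1}&=q_n-J_n+\xi_n,\qquad\text{where } J_n=\I(B_n(v_n,p)=1),\label{eq:q}\\
v_{n+1}&=v_n-B_n(v_n,p)+\widehat B_n(q_n-v_n+\xi_n,\mu(q_n)).\label{eq:v}
\end{align}
The initial state is arbitrary and non-random. We call $q$ the {\it level} of the state $(q,v)$. Each level contains finitely many states.

In \cite{FKT}, $\mu(q)=\min\{c/q,1\}$, so that $\mu(0)=1$. We need only that
\begin{equation}\label{eq:mu}
0<\mu(q)\le1\ \text{ for all } q\ge0,\qquad \lim_{q\to\infty}q\mu(q)=c\in(0,\infty).
\end{equation}
We call the system {\it degenerate} if
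\[
p=\mu(0)=\mu(1)=1\quad\text{and}\quad \P(\xi_0\le1)=1.
\]
For $\mu(q)=\min\{c/q,1\}$, this means that $p=1$, $c\ge1$ and $\xi_0\le 1$ a.s. Finally, let $T=\{(0,0),(1,1)\}$.

\section{Main results}

As in \cite{FKT}, stability means positive recurrence, and instability means that $q_n+v_n\to\infty$ in probability. Since the chain need not be irreducible, we spell out the first notion: the system is {\it stable} if, from every initial state, the chain a.s.\ enters a closed communicating class of positive recurrent states.

\begin{theorem}\label{t1}
Let $p\in(0,1]$ and $\lambda\in(0,1)$, and let $\mu$ satisfy \eqref{eq:mu}.

{\rm (I)} If $\lambda<ce^{-c}$, then the system is stable. If it is also non-degenerate, then the stationary distribution is unique, and the law of $X_n$ converges to it in total variation from every initial state.

{\rm (II)} If $\lambda>ce^{-c}$ and the system is non-degenerate, then $q_n\to\infty$ a.s.\ from every initial state. In particular, the system is unstable.

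{\rm (III)} If $\lambda>ce^{-c}$ and the system is degenerate, then a.s.\ either the chain enters $T$ and stays there, or $q_n\to\infty$. The second alternative has positive probability if and only if $X_0\notin T$.
\end{theorem}

\begin{remark}\label{rem1}
The degenerate case has to be excluded from (II). In that case, \eqref{eq:q}--\eqref{eq:v} send both $(0,0)$ and $(1,1)$ to $(\xi_n,\xi_n)\in T$: every message is charged on arrival and is transmitted alone in the next slot. For example, take $\mu(q)=\min\{1/q,1\}$, $p=1$ and Bernoulli arrivals with $\lambda=1/2>e^{-1}$. A system that starts empty then never holds more than one message.
\end{remark}

\section{Auxiliary lemmas}

We first recall why the value $ce^{-c}$ appears. For $q\ge i$, let $K_q(i,\cdot)$ be the law of $v_{n+1}$ given $X_n=(q,i)$. Conditionally on $\xi_n$, the last term in \eqref{eq:v} is binomial with parameters $q-i+\xi_n$ and $\mu(q)$. By \eqref{eq:mu}, Poisson's limit theorem and bounded convergence,
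\begin{equation}\label{eq:K}
K_q(i,j)\to K(i,j)\quad\text{as } q\to\infty,\ \text{ for all fixed } i,j,
\end{equation}
where $K(i,\cdot)$ is the convolution of the laws ${\rm Bin}(i,1-p)$ and ${\rm Poisson}(c)$.

The stochastic matrix $K$ has positive entries, so it has at most one stationary distribution. By Poisson thinning, $\pi={\rm Poisson}(c/p)$ is stationary, and the success probabilities $s(i)=\P(B_0(i,p)=1)$ satisfy
\begin{equation}\label{eq:s}
\sum_i\pi(i)s(i)=\P({\rm Poisson}(c)=1)=ce^{-c}.
\end{equation}
Note also that $s(i)\to0$ as $i\to\infty$.

Now let $b_1,b_2,\ldots$ be non-random non-negative integers. The {\it system with barrier $(b_n)$} is defined by \eqref{eq:v} and, in place of \eqref{eq:q},
\begin{equation}\label{eq:b}
q_{n+1}=\max\{q_n-J_n+\xi_n,\ b_{n+1}\}.
\end{equation}
In words, uncharged dummy messages are added whenever the queue would fall below the barrier. The original system is the case $b_n\equiv0$.

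\begin{lemma}\label{lem1}
In a system with any barrier, let $G$ be the event that
\[
\frac1n\sum_{k<n}\I(q_k=q)\to0\quad\text{for every } q\in\Z_+.
\]
Then, a.s.\ on $G$,
\begin{equation}\label{eq:main}
\liminf_{n\to\infty}\frac1n\sum_{k<n}(\xi_k-J_k)=\lambda-ce^{-c}.
\end{equation}
\end{lemma}

\begin{proof}
By the strong law for $(\xi_k)$, it is enough to show that $\limsup_n\frac1n\sum_{k<n}J_k=ce^{-c}$ a.s.\ on $G$. Let $\nu_n(i)=\frac1n\sum_{k<n}\I(v_k=i)$, and let $\F_k$ be generated by the driving variables with time index less than $k$. The strong law for bounded martingale differences says that $\frac1n\sum_{k<n}(Y_k-\E(Y_k\mid\F_k))\to0$ a.s.\ whenever $Y_k\in[0,1]$ is $\F_{k+1}$-measurable. Taking $Y_k=\I(v_{k+1}=j)$ and $Y_k=J_k$, we obtain that a.s., for all $j$,
\begin{equation}\label{eq:lln}
\nu_n(j)=\frac1n\sum_{k<n}K_{q_k}(v_k,j)+o(1),\qquad
\frac1n\sum_{k<n}J_k=\sum_i\nu_n(i)s(i)+o(1).
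\end{equation}

Fix a path in $G$ on which \eqref{eq:lln} holds. Every subsequence of $(\nu_n)$ has a further subsequence that converges pointwise. Let $\nu$ be such a limit, and let $\alpha\le1$ be its total mass. By \eqref{eq:K} and the definition of $G$, the terms with $v_k=i$ contribute $\nu_n(i)K(i,j)+o(1)$ to the first average in \eqref{eq:lln}. Keeping finitely many values of $i$, passing to the limit and then letting their number grow, we get
\[
\nu(j)\ge\sum_i\nu(i)K(i,j)\quad\text{for all } j.
\]
Both sides sum over $j$ to $\alpha$. Hence equality holds for every $j$, and $\nu=\alpha\pi$. Since $s(i)\to0$, it follows from \eqref{eq:s} and \eqref{eq:lln} that $\frac1n\sum_{k<n}J_k\to\alpha ce^{-c}$ along this subsequence. So the upper limit is at most $ce^{-c}$, and it remains to find a subsequence with $\alpha=1$.

By \eqref{eq:v}, $\E v_{n+1}\le(1-p)\E v_n+\sup_q q\mu(q)+\lambda$, so $\sup_n\E v_n<\infty$. By Fatou's lemma, $\liminf_n\frac1n\sum_{k<n}v_k<\infty$ a.s. Thus, on almost every path, the distributions $\nu_n$ have bounded means along some subsequence. This subsequence is tight, so its limit points have $\alpha=1$.
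\end{proof}

The second lemma concerns the possible transitions of the original chain. Fix $m$ such that $\mu(q)<1$ for all $q\ge m$.

\begin{lemma}\label{lem2}
Every state of level at least $m$ is accessible from every state outside $T$. In a non-degenerate system, it is also accessible from both states of $T$.
\end{lemma}

\begin{proof}
As $0<\lambda<1$, both $\xi_n=0$ and $\xi_n\ge1$ have positive probability.

Suppose that $\xi\ge1$ messages arrive, all charged messages are transmitted and all the others are charged. Then $(q,v)$ moves to $(q+\xi-\I(v=1),\,q-v+\xi)$. This raises the level unless $v=\xi=1$. In that case the new state is $(q,q)$, and for $q\ge2$ the next such move raises the level. So arbitrarily high levels are accessible from every state outside $T$. At levels $q\ge m$, a slot without arrivals allows the moves $(q,v)\to(q-\I(v=1),0)$ and $(q,0)\to(q,u)$ for any $u\le q$. We can therefore descend by steps $(q,0)\to(q,1)\to(q-1,0)$ to any level $q'\ge m$, and then move to any state of that level.

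Finally, the moves $(1,1)\to(0,0)$ and $(0,0)\to(\xi,\xi)$ with $\xi\ge1$ are possible, so it is enough to leave $T$ from one of its states. If $p<1$ or $\P(\xi_0\ge2)>0$, then $(1,1)$ can move to a level $q\ge2$. If $\mu(q)<1$ for $q=0$ or $q=1$, then $(q,q)$ can move to $(\xi,0)$ with $\xi\ge1$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

We begin with stability, so let $\lambda<ce^{-c}$. In any countable Markov chain, a state that is not positive recurrent is a.s.\ visited with limiting frequency zero. Indeed, either it is visited finitely often, or the gaps between the visits are i.i.d.\ with infinite mean. Since each level is finite, $G$ occurs a.s.\ on the event that the chain never visits a positive recurrent state. On that event, \eqref{eq:q} and Lemma \ref{lem1} give
\[
0\le\liminf_{n\to\infty}\frac{q_n}{n}=\lambda-ce^{-c}<0\quad\text{a.s.}
\]
So the event has probability zero. The class of a positive recurrent state is closed and positive recurrent, and hence the system is stable.

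In a non-degenerate system, every closed class contains $(m,0)$ by Lemma \ref{lem2}. So there is only one such class, and it is aperiodic because the move $(m,0)\to(m,0)$ is possible. The convergence theorem for irreducible aperiodic positive recurrent chains gives the rest of (I).

\medskip

Now let $\lambda>ce^{-c}$. Consider the system with barrier $b_n=\lfloor\sqrt n\rfloor$, started empty, and mark its variables with a bar. Since $\bar q_n\ge b_n\to\infty$, the event $G$ is certain. By \eqref{eq:b}, $\bar q_n\ge\sum_{k<n}(\xi_k-\bar J_k)$, so Lemma \ref{lem1} gives $\liminf_n\bar q_n/n>0$ a.s. In particular, a.s.\ $\bar q_n>b_n$ for all large $n$. Hence there are a non-random time $k\ge m^2$ and a state $x$, necessarily of level at least $m$, for which the event
\[
A=\{\bar X_k=x,\ \ \bar q_n>b_n\ \text{ for all } n>k\}
\]
has positive probability. Start the original recursion \eqref{eq:q}--\eqref{eq:v} from $x$ at time $k$, with the same driving variables. On $A$, the barrier does not act after time $k$, so the two processes coincide from then on. Therefore the original chain satisfies
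\[
\P(q_n\to\infty\mid X_0=x)\ge\P(A)>0.
\]
It follows that $q_n\to\infty$ with positive probability from every state that leads to $x$. Every such state is transient, and so it is a.s.\ visited finitely often, whatever the initial state.

In a non-degenerate system, all states lead to $x$ by Lemma \ref{lem2}. Since each level is finite, $q_n\to\infty$ a.s., which is (II). In a degenerate system, the same applies to all states outside $T$, while $T$ is closed by Remark \ref{rem1}. This gives (III). \qed

\section{Conclusion}

Both parts of the theorem follow from the identity \eqref{eq:main}, applied once without a barrier and once with the barrier $\lfloor\sqrt n\rfloor$. The proof uses only the first moment of the input and condition \eqref{eq:mu} on the harvesting intensity. In case (II), one more application of Lemma \ref{lem1} shows that $\liminf_n q_n/n=\lambda-ce^{-c}$ a.s. The argument is qualitative: it gives no explicit bounds on return times, and, like \cite{FKT}, it leaves the critical case $\lambda=ce^{-c}$ undecided.

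\end{document}
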